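\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Gs}{\mathcal{G}}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}

\title{Boosting without Residuals:\\ Optimal Rates for Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient boosting can fail on non-smooth objectives. The standard remedy is to feed the weak learner's residual errors back into its later targets. We determine what this feedback is worth. Consider all algorithms whose targets are linear combinations of subgradients, a class that allows momentum, line search and fully corrective refitting. With a weak learner of edge $\gamma$, their optimal worst-case error on Lipschitz convex objectives after $T$ calls is $\Theta(T^{-\arcsin(\gamma)/\pi})$. Our upper and lower bounds differ by a factor of less than six for every $\gamma$ and $T$. On smooth convex objectives the optimal rate is $T^{-1-2\arcsin(\gamma)/\pi}$, and we find the exponent for every H\"older class in between. Weak to strong learning is therefore possible without feedback, but for small edges the number of calls needed for error $\epsilon$ grows from $\epsilon^{-2}$ to about $\epsilon^{-\pi/\gamma}$. We also find the exact exponents when feedback is confined to blocks of $k$ calls.
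\end{abstract}

\section{Introduction}

Boosting builds an accurate predictor from a learner that is only slightly correlated with what it is asked to fit \citep{freund97}. For general losses it is understood as descent in a space of functions, with each gradient replaced by the weak learner's approximation to it \citep{mason99,friedman01}. The basic question about this procedure is what an algorithm must do to overcome the error in that approximation.

\citet{grubb11} posed this question for arbitrary convex objectives. They measured a weak learner by its \emph{edge} $\gamma$, a lower bound on the cosine of the angle between a target and the hypothesis returned for it. They showed that fitting the current subgradient can stall on a non-smooth objective, and they gave two repairs. One fits the unexplained part of the subgradient repeatedly before taking a step. The other adds that part to the next subgradient. Both repairs subtract earlier hypotheses from later targets.

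This device is now widely known as \emph{error feedback} \citep{seide14,stich18}. It gives error $O(\gamma^{-1}T^{-1/2})$ on Lipschitz objectives \citep{karimireddy19} and $O(\gamma^{-4}T^{-2})$ on smooth ones \citep{lu20}. With feedback, a small edge affects only the constant in the rate.

The evidence that feedback is needed consists mainly of failures of particular methods. Besides the example of Grubb and Bagnell, there are counterexamples for sign descent \citep{karimireddy19} and for the Muon optimizer with its usual momentum \citep{parshakova26}. \citet{lu20} also observe divergence of the accelerated booster of \citet{biau19}. These examples leave open whether a longer memory, a better momentum rule or a complete refit of the ensemble could do the work of the residual.

We settle this question. Call an algorithm \emph{residual-free} if each of its targets is a linear combination of the subgradients it has seen. We prove matching upper and lower bounds for this class:
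\begin{center}
\begin{tabular}{lcc}
Objective & With residuals (known) & Residual-free (this paper)\\ \hline
Lipschitz convex & $T^{-1/2}$ & $T^{-\arcsin(\gamma)/\pi}$\\
Smooth convex & $T^{-2}$ & $T^{-1-2\arcsin(\gamma)/\pi}$
\end{tabular}
\end{center}
The upper bounds come from a new algorithm that applies a power-law average on each side of the weak learner. It works for every weak learner with a positive edge. The lower bounds hold for exact projection onto a fixed hypothesis set, even if the algorithm knows the objective and has unlimited computation. On Lipschitz objectives, the number of calls needed for error $\epsilon$ is of order $\epsilon^{-6}$ at $\gamma=1/2$ and exceeds order $\epsilon^{-31}$ at $\gamma=1/10$. With residuals, order $\epsilon^{-2}$ suffices in both cases.

A related literature studies smooth optimization when each gradient is received with a relative error \citep{lessard16,gannot22,vasin25}. The guarantees of \citet{vasin25} and \citet{tyurin26} reduce to the unaccelerated order when the error level is constant. \citet{vasin26} use potential theory on quadratics to rule out the $T^{-2}$ rate in that model, and theirs is the closest earlier lower bound that we know. Our model also lets the algorithm combine gradients \emph{before} the error is introduced. This freedom makes non-smooth problems solvable and leads to an exact exponent for general convex objectives.

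Our tools come from several sources. The upper bound is a frequency-domain argument in the manner of robust control \citep{lessard16,wu24}, and uses a conformal map of \citet{kanas99}. Placing equal filters on both sides of an error source resembles the square-root factorization used in private continual counting \citep{fichtenberger23}. The lower bound follows the chain constructions of \citet{nemirovski83} and \citet{guzman15}, with their orthonormal vectors replaced by the conditional basis of \citet{babenko48}.

Section~\ref{sec:space} fixes the function space and the objectives. Section~\ref{sec:model} defines the algorithms under study. Section~\ref{sec:conv} gives the new algorithm and the matching bounds, and Section~\ref{sec:disc} describes their scope. The theorems are proved in the appendices.

\section{$L^2$ Function Space}
\label{sec:space}

Given training inputs $x_1,\ldots,x_N$, we identify predictors that agree on them and use the inner product
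\[
\ip{f}{g}=\frac1N\sum_{i=1}^N f(x_i)\cdot g(x_i).
\]
Only the Hilbert space structure matters below, so we work in a general real Hilbert space $\F$. The spaces in our lower bounds are finite-dimensional and can be realized in the form above.

We minimize a convex functional $\R:\F\to\mathbb{R}$, starting from the zero function. We assume that $\R$ has a minimizer $f^*$ with $\norm{f^*}\le D$. The \emph{error} of $f$ is $\R[f]-\R[f^*]$.

The objective is \emph{$G$-Lipschitz} if all its subgradients have norm at most $G$. For $0<\nu\le1$, it is \emph{$(M,\nu)$-smooth} if it is differentiable and
\[
\norm{\nabla\R[f]-\nabla\R[f']}\le M\norm{f-f'}^{\nu}\qquad\text{for all }f,f'.
\]
Ordinary smoothness is the case $\nu=1$.

\section{Restricted Gradient Descent without Residuals}
\label{sec:model}

We use the edge of \citet{grubb11}, with hypotheses scaled to unit length.

\begin{definition}
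A \emph{weak learner with edge} $\gamma\in(0,1)$ answers each target $q\in\F$ with a unit vector $h$ such that $\ip{q}{h}\ge\gamma\norm{q}$. Its answer may depend on earlier calls.
\end{definition}

The main example is \emph{exact projection} onto a set $\Hs$ of unit vectors, which returns a maximizer of $\ip{q}{h}$ over $h\in\Hs$. We say that $\Hs$ has edge $\gamma$ if this learner does.

The next definition measures how much feedback an algorithm uses.

\begin{definition}
\label{def:depth}
An algorithm of \emph{depth} $k\ge1$ runs in rounds. Let $\Ss_t$ be the span of the hypotheses returned in the first $t$ rounds, with $\Ss_0=\{0\}$. Round $t$ has two parts.
\begin{enumerate}
\item The algorithm obtains subgradients of $\R$ at any number of points of $\Ss_{t-1}$. Let $\Gs_t$ be the span of all subgradients obtained so far.
\item It calls the weak learner $k$ times. Each target lies in the span of $\Gs_t$ and the hypotheses returned earlier in the same round.
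\end{enumerate}
After $T\ge1$ rounds it outputs a point of $\Ss_T$. An algorithm of depth $1$ is called \emph{residual-free}.
\end{definition}

The definition restricts only the vectors that may be combined. The coefficients may be random, and may depend on the whole history and on $\R$ itself.

All our rates are expressed through one number,
\begin{equation}
\label{eq:beta}
\beta=\frac1\pi\arccos\big(\alpha^k\big),\qquad\text{where }\alpha=\sqrt{1-\gamma^2}.
\end{equation}
Thus $0<\beta<1/2$, and $\beta=\arcsin(\gamma)/\pi$ for residual-free algorithms.

Our algorithms spend each round on repeated projection, which we write as $\Proj_k(q)$. Start from $p=0$. Then, $k$ times, obtain a hypothesis $h$ for the target $q-p$ and add $\ip{q-p}{h}h$ to $p$. Each call multiplies $\norm{q-p}$ by at most $\alpha$, so
\begin{equation}
\label{eq:contract}
\norm{q-\Proj_k(q)}\le\cos(\pi\beta)\norm{q}.
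\end{equation}

\subsection{Relationship to Previous Boosting Work}

The gradient boosting algorithm of \citet{mason99} and \citet{friedman01} is residual-free, with any shrinkage or line search. So are its accelerated form \citep{biau19} and its fully corrective form \citep{shalev10}. The class also contains bundle methods that fit a convex combination of subgradients. Outside boosting, it contains methods that apply a sign, sparsification or orthogonalization map to a momentum vector, with or without decoupled weight decay.

The repeated projection algorithm of \citet{grubb11} makes $t$ calls in round $t$, so its depth grows without bound. Their residual algorithm and the algorithm of \citet{lu20} carry hypotheses from all earlier rounds into the current target. They fall outside Definition~\ref{def:depth}.

\section{Convergence Analysis}
\label{sec:conv}

All our upper bounds use Algorithm~\ref{alg:split}. It averages the subgradients to form a target, and it averages the fitted targets with the same kernel to form the next predictor. The kernel is
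\begin{equation}
\label{eq:kernel}
\kappa_j=\frac{\sqrt2\,c_{2j+1}}{\sin\pi\beta},\qquad\text{where}\quad
\sum_{j\ge0}c_jw^j=\Big(\frac{1+w}{1-w}\Big)^{\beta}.
\end{equation}
It can be computed from $c_0=1$, $c_1=2\beta$ and $(j+1)c_{j+1}=2\beta c_j+(j-1)c_{j-1}$. The weights $\kappa_j$ decay like $j^{\beta-1}$.

\begin{algorithm}[ht]
\caption{Split Momentum Algorithm}
\label{alg:split}
\begin{algorithmic}
\STATE \textbf{Given:} number of steps $n$, step size $\eta>0$, depth $k$
\STATE Let $\rho=(n-1)/(n+1)$.
\FOR{$t=1,\ldots,n$}
\STATE Form the predictor $u_t=-\eta\sum_{s<t}\kappa_{t-1-s}\,\rho^{t-s}\,p_s$.
\STATE Receive a vector $\nabla_t$.
\STATE Form the target $q_t=\sum_{s\le t}\kappa_{t-s}\,\rho^{t-s}\,\nabla_s$.
\STATE If $t<n$, let $p_t=\Proj_k(q_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm satisfies a regret bound for every sequence of vectors $\nabla_t$, including one chosen adaptively.

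\begin{theorem}
\label{thm:regret}
Let $0<\beta<1/2$. In Algorithm~\ref{alg:split}, let the $p_t$ be any vectors with $\norm{q_t-p_t}\le\cos(\pi\beta)\norm{q_t}$. Then
\begin{equation}
\label{eq:energy}
\sum_{t=1}^n\ip{\nabla_t}{u_t}\le\eta\sum_{t=1}^n\norm{\nabla_t}^2-\frac{\eta\,n^{2\beta-1}}{8}\Big\lVert\sum_{t=1}^n\nabla_t\Big\rVert^2 .
\end{equation}
Consequently, for every $f\in\F$,
\begin{equation}
\label{eq:regret}
\sum_{t=1}^n\ip{\nabla_t}{u_t-f}\le\eta\sum_{t=1}^n\norm{\nabla_t}^2+\frac{2\,n^{1-2\beta}\norm{f}^2}{\eta}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:regret}. The design can be understood informally in terms of angles. The filter that takes $\nabla_t$ to $-u_t$ should keep the two within a right angle of each other at every frequency. Ordinary gradient descent uses up that whole right angle. A weak learner may add a rotation of $\pi/2-\pi\beta$, so the filter can afford a phase shift of only $\pi\beta$. Our filter has this phase shift at low frequencies. Dividing it equally between the two sides of the weak learner makes the argument valid for errors that are nonlinear and vary over time.

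\subsection{Smooth Convex Optimization}

For smooth objectives we combine Algorithm~\ref{alg:split} with an ordinary boosting step, using the linear coupling of \citet{allenzhu17}. Put $\bar f_0=0$. At step $t$, after forming $u_t$, set
\begin{equation}
\label{eq:coupling}
f_t=\frac{(t-1)\bar f_{t-1}+2u_t}{t+1},\qquad
\nabla_t=t\,\nabla\R[f_t],\qquad
\bar f_t=f_t-\frac1L\Proj_k(\nabla\R[f_t]).
\end{equation}
The parameters are
\begin{equation}
\label{eq:params}
r=\frac{D\,n^{-1-\beta}}{\sin\pi\beta},\qquad L=Mr^{\nu-1},\qquad \eta=\frac{\sin^2\pi\beta}{4L}.
\end{equation}
This is an algorithm of depth $k$, and $n$ steps take $2n-1$ rounds.

\begin{theorem}
\label{thm:smooth-upper}
Let $\R$ be convex and $(M,\nu)$-smooth, with $\norm{f^*}\le D$. For every weak learner with edge $\gamma$, the method \eqref{eq:coupling}--\eqref{eq:params} with $n=\lceil T/2\rceil$ uses at most $T$ rounds and satisfies
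\[
\R[\bar f_n]-\R[f^*]\le 66\,M\Big(\frac{D}{\gamma}\Big)^{1+\nu}T^{-\nu-(1+\nu)\beta}.
\]
\end{theorem}

The exponent cannot be improved.

\begin{theorem}
\label{thm:smooth-lower}
For all $\gamma,k,T,M,\nu$ and $D$ there are a space of dimension $T+k+1$, a convex $(M,\nu)$-smooth objective with $\norm{f^*}\le D$, and a weak learner with edge $\gamma$ such that every algorithm of depth $k$ has error at least
\[
\frac1{50}\,MD^{1+\nu}(T+1)^{-\nu-(1+\nu)\beta}
\]
after $T$ rounds. For $k=1$ the weak learner can be exact projection onto a fixed set $\Hs$, with a fixed rule for ties.
\end{theorem}

For $\nu=1$ and $k=1$, the optimal rate is $T^{-1-2\arcsin(\gamma)/\pi}$. Boosting without a corrected residual can therefore be accelerated beyond $1/T$ at every edge, but it reaches $1/T^2$ at no edge below one. As $\gamma\to1$, the exponent tends to the classical value $(1+3\nu)/2$ \citep{nesterov15}. The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

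\subsection{General Convex Optimization}

Without smoothness we run Algorithm~\ref{alg:split} directly, taking $\nabla_t$ to be any subgradient of $\R$ at $u_t$.

\begin{theorem}
\label{thm:general-upper}
Let $\R$ be convex and $G$-Lipschitz, with $\norm{f^*}\le D$. Let $n=T+1$ and $\eta=\sqrt2\,Dn^{-\beta}/G$. For every weak learner with edge $\gamma$, Algorithm~\ref{alg:split} uses $T$ rounds and satisfies
\[
\R\Big[\frac1n\sum_{t=1}^nu_t\Big]-\R[f^*]\le2\sqrt2\,GD\,(T+1)^{-\beta}.
\]
\end{theorem}

\begin{theorem}
\label{thm:general-lower}
For all $\gamma,k,T,G$ and $D$ there are a space of dimension $T+k+1$, a convex $G$-Lipschitz objective with $\norm{f^*}\le D$, and a weak learner with edge $\gamma$ such that every algorithm of depth $k$ has error at least
\[
\tfrac12\,GD\,(T+1)^{-\beta}
\]
after $T$ rounds. For $k=1$ the weak learner can be exact projection onto a fixed set $\Hs$, with a fixed rule for ties.
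\end{theorem}

These two bounds agree within a factor $4\sqrt2$, uniformly in $\gamma$, $k$ and $T$. To guarantee error $\epsilon$, a residual-free algorithm needs at least
\[
\Big(\frac{GD}{2\epsilon}\Big)^{\pi/\arcsin\gamma}-1
\]
calls, whereas $O(G^2D^2/(\gamma\epsilon)^2)$ calls suffice with error feedback \citep{karimireddy19}. Already at $\epsilon=GD/4$, the first quantity is exponential in $1/\gamma$ and the second is quadratic.

The hard objective is a maximum of affine functions with slopes $v_1,\ldots,v_{T+1}$. The weak learner answers each target built from $v_1,\ldots,v_t$ with a hypothesis orthogonal to all the later slopes. Each round then reveals at most one new slope. Such answers have edge $\gamma$ provided the angle between the spans of the earlier and the later slopes is at least $\arcsin\gamma$. This condition allows the slopes to have long-range positive correlations. A short vector can then decrease all the affine functions substantially, which makes the error much larger than it is for orthogonal slopes.

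The same theorems determine the best possible use of repeated projection.

\begin{corollary}
Fix $\gamma$ and allow $Q$ weak learner calls in total. As $Q\to\infty$, the best worst-case error on $G$-Lipschitz objectives, over all depths $k$ and all algorithms of depth $k$, is $\Theta\big(GD\sqrt{\ln\ln Q/Q}\big)$. The constants depend only on $\gamma$.
\end{corollary}

\begin{proof}
For $k\le Q$ there are $\lfloor Q/k\rfloor$ rounds. By Theorems~\ref{thm:general-upper} and~\ref{thm:general-lower}, the optimal error is within an absolute factor of
\[
GD\,(k/Q)^{\beta}=GD\sqrt{k/Q}\;\exp\Big(\frac{\arcsin(\alpha^k)}{\pi}\ln\frac Qk\Big).
\]
Let $k_0=\ln\ln Q/\ln(1/\alpha)$. At $k=\lceil k_0\rceil$ the exponential is bounded, which gives the upper bound. For $k\ge k_0/2$ the square root alone gives the lower bound. For $k<k_0/2$ the exponential is $\exp(\Omega(\sqrt{\ln Q}))$, which exceeds $\sqrt{\ln\ln Q}$.
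\end{proof}

So $O(\ln\ln Q)$ projections per subgradient come within a factor $O(\sqrt{\ln\ln Q})$ of the rate with full error feedback, and no choice of depth removes that factor.

Theorem~\ref{thm:regret} also has a purely geometric consequence. It gives a sharp exponent, in Hilbert space, for estimates of the kind proved by \citet{mccarthy65}, \citet{gurarii71} and \citet{james72}. We do not know whether this form has appeared before.

\begin{corollary}
Let $C>1$, and suppose $\norm{\sum_{j\le t}a_jv_j}\le C\norm{\sum_{j\le n}a_jv_j}$ for all $t\le n$ and all real $a_j$. Then
\[
\Big\lVert\sum_{j=1}^nv_j\Big\rVert^2\le8\,n^{\frac2\pi\arccos(1/C)}\sum_{j=1}^n\norm{v_j}^2 .
\]
For every $C$ and $n$ this is sharp up to a factor $16$.
\end{corollary}

\begin{proof}
Let $\sin\pi\beta=1/C$ and $\nabla_t=v_t$. Let $p_t$ be the component of $q_t$ orthogonal to $v_{t+1},\ldots,v_n$. The hypothesis gives $\norm{p_t}\ge\norm{q_t}/C$, so Theorem~\ref{thm:regret} applies. The left side of \eqref{eq:energy} is zero, which proves the inequality. The vectors of Lemma~\ref{lem:basis} in Appendix~\ref{app:lower} show sharpness.
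\end{proof}

\section{Discussion}
\label{sec:disc}

The upper bounds hold for every weak learner with an edge. The lower bounds are worst-case statements over weak learners and convex functionals. Their objective has the form of a structured hinge loss. We do not claim them for sums of scalar losses, or for a particular learner such as regression trees. They are stated in terms of the distance to a minimizer, and a bound on the diameter of the sublevel sets may permit other rates. Algorithms that add random vectors to their targets, or reweight them example by example, are outside Definition~\ref{def:depth}.

We have not determined the optimal residual-free rate for non-smooth strongly convex objectives. The gradient of a term $\frac\lambda2\norm{f}^2$ contains the ensemble itself, so such an objective can supply feedback through its own subgradients.

\begin{thebibliography}{99}

\bibitem[Allen-Zhu and Orecchia(2017)]{allenzhu17}
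Z.~Allen-Zhu and L.~Orecchia. Linear coupling: An ultimate unification of gradient and mirror descent. \emph{ITCS}, 2017.

\bibitem[Babenko(1948)]{babenko48}
K.~I. Babenko. On conjugate functions. \emph{Doklady Akad. Nauk SSSR}, 62, 1948.

\bibitem[Biau et~al.(2019)]{biau19}
G.~Biau, B.~Cadre and L.~Rouvi\`ere. Accelerated gradient boosting. \emph{Machine Learning}, 108, 2019.

\bibitem[Fichtenberger et~al.(2023)]{fichtenberger23}
H.~Fichtenberger, M.~Henzinger and J.~Upadhyay. Constant matters: Fine-grained error bound on differentially private continual observation. \emph{ICML}, 2023.

\bibitem[Freund and Schapire(1997)]{freund97}
Y.~Freund and R.~E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{J. Comput. Syst. Sci.}, 55, 1997.

\bibitem[Friedman(2001)]{friedman01}
J.~H. Friedman. Greedy function approximation: A gradient boosting machine. \emph{Ann. Statist.}, 29, 2001.

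\bibitem[Gannot(2022)]{gannot22}
O.~Gannot. A frequency-domain analysis of inexact gradient methods. \emph{Math. Program.}, 194, 2022.

\bibitem[Granger(1980)]{granger80}
C.~W.~J. Granger. Long memory relationships and the aggregation of dynamic models. \emph{J. Econometrics}, 14, 1980.

\bibitem[Grubb and Bagnell(2011)]{grubb11}
A.~Grubb and J.~A. Bagnell. Generalized boosting algorithms for convex optimization. \emph{ICML}, 2011. arXiv:1105.2054.

\bibitem[Gurarii and Gurarii(1971)]{gurarii71}
V.~I. Gurarii and N.~I. Gurarii. Bases in uniformly convex and uniformly smooth Banach spaces. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 35, 1971.

\bibitem[Guzm\'an and Nemirovski(2015)]{guzman15}
C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity}, 31, 2015.

\bibitem[Helson and Szeg\H{o}(1960)]{helson60}
H.~Helson and G.~Szeg\H{o}. A problem in prediction theory. \emph{Ann. Mat. Pura Appl.}, 51, 1960.

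\bibitem[Hosking(1981)]{hosking81}
J.~R.~M. Hosking. Fractional differencing. \emph{Biometrika}, 68, 1981.

\bibitem[James(1972)]{james72}
R.~C. James. Super-reflexive spaces with bases. \emph{Pacific J. Math.}, 41, 1972.

\bibitem[Kanas and Wi\'sniowska(1999)]{kanas99}
S.~Kanas and A.~Wi\'sniowska. Conic regions and $k$-uniform convexity. \emph{J. Comput. Appl. Math.}, 105, 1999.

\bibitem[Karimireddy et~al.(2019)]{karimireddy19}
S.~P. Karimireddy, Q.~Rebjock, S.~U. Stich and M.~Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. \emph{ICML}, 2019.

\bibitem[Lessard et~al.(2016)]{lessard16}
L.~Lessard, B.~Recht and A.~Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optim.}, 26, 2016.

\bibitem[Lu et~al.(2020)]{lu20}
H.~Lu, S.~P. Karimireddy, N.~Ponomareva and V.~Mirrokni. Accelerating gradient boosting machines. \emph{AISTATS}, 2020.

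\bibitem[Mason et~al.(1999)]{mason99}
L.~Mason, J.~Baxter, P.~Bartlett and M.~Frean. Boosting algorithms as gradient descent. \emph{NIPS}, 1999.

\bibitem[McCarthy and Schwartz(1965)]{mccarthy65}
C.~A. McCarthy and J.~Schwartz. On the norm of a finite Boolean algebra of projections, and applications to theorems of Kreiss and Morton. \emph{Comm. Pure Appl. Math.}, 18, 1965.

\bibitem[Nemirovski and Yudin(1983)]{nemirovski83}
A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Nesterov(2015)]{nesterov15}
Y.~Nesterov. Universal gradient methods for convex optimization problems. \emph{Math. Program.}, 152, 2015.

\bibitem[Parshakova et~al.(2026)]{parshakova26}
T.~Parshakova, A.~Khaled, M.~Crawshaw, G.~Garrigos and R.~M. Gower. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980, 2026.

\bibitem[Seide et~al.(2014)]{seide14}
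F.~Seide, H.~Fu, J.~Droppo, G.~Li and D.~Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. \emph{Interspeech}, 2014.

\bibitem[Shalev-Shwartz et~al.(2010)]{shalev10}
S.~Shalev-Shwartz, N.~Srebro and T.~Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. \emph{SIAM J. Optim.}, 20, 2010.

\bibitem[Stich et~al.(2018)]{stich18}
S.~U. Stich, J.-B. Cordonnier and M.~Jaggi. Sparsified SGD with memory. \emph{NeurIPS}, 2018.

\bibitem[Tyurin et~al.(2026)]{tyurin26}
A.~Tyurin, Q.~Pham, V.~Khrulkov and I.~Oseledets. LongTails: Automated research in optimization. arXiv:2611.13872, 2026.

\bibitem[Vasin and Gasnikov(2026)]{vasin26}
A.~Vasin and A.~Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.

\bibitem[Vasin et~al.(2025)]{vasin25}
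A.~Vasin, V.~Krivchenko, D.~Kovalev, et~al. On solving minimization and min-max problems by first-order methods with relative error in gradients. arXiv:2503.06628, 2025.

\bibitem[Wu et~al.(2024)]{wu24}
W.~Wu, J.~Chen, M.~R. Jovanovi\'c and T.~T. Georgiou. Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm. arXiv:2409.19882, 2024.

\end{thebibliography}

\appendix

\section{Regret of the Split Momentum Algorithm}
\label{app:regret}

An integral without limits denotes an average over $\omega\in[-\pi,\pi]$. The first lemma is used in both the upper and the lower bounds.

\begin{lemma}
\label{lem:poisson}
For $0\le\rho<1$ and vectors $g_1,\ldots,g_n$ in a real Hilbert space,
\[
\sum_{s,t=1}^n\rho^{|s-t|}\ip{g_s}{g_t}\ge\frac{\norm{\sum_tg_t}^2}{1+(n-1)\frac{1-\rho}{1+\rho}}.
\]
\end{lemma}

\begin{proof}
Let $\mu_t=\sum_{s\le t}\rho^{t-s}g_s$. Comparing the coefficients of each $\ip{g_s}{g_t}$ shows that the left side equals $\norm{\mu_n}^2+(1-\rho^2)\sum_{t<n}\norm{\mu_t}^2$. Since $g_t=\mu_t-\rho\mu_{t-1}$, we also have $\sum_tg_t=\mu_n+(1-\rho)\sum_{t<n}\mu_t$. The claim follows from the Cauchy--Schwarz inequality.
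\end{proof}

Let $K(z)=\sum_{j\ge0}\kappa_jz^j$ and $\Phi(z)=zK(z)^2$. Both are analytic in the unit disk. The function $1+\Phi$ is the map of \citet{kanas99} onto a region bounded by a hyperbola. We need only the following estimate, which we prove directly.

\begin{lemma}
\label{lem:margin}
Let $n\ge2$ and $|z|=\rho=(n-1)/(n+1)$. Then
\[
m(z):=1+\re\Phi(z)-\cos(\pi\beta)\,|\Phi(z)|\;\ge\;\frac{n^{2\beta-1}}{4}\,\re\frac{1+z}{1-z}.
\]
\end{lemma}

\begin{proof}
Put $c=\cos\pi\beta$. Choose $w$ with $w^2=z$, and write
\[
\frac{1+w}{1-w}=e^{\xi+i\psi},\qquad|\psi|<\pi/2 .
\]
Then $(1+z)/(1-z)=\cosh(\xi+i\psi)$, whose real part is $\cosh\xi\cos\psi$. Moreover $|\xi|\le\xi_0:=\ln\frac{1+\sqrt\rho}{1-\sqrt\rho}$, and $\cosh\xi_0=\frac{1+\rho}{1-\rho}=n$.

Replacing $w$ by $-w$ inverts $(1+w)/(1-w)$. The odd part of the series in \eqref{eq:kernel} is therefore $\sinh(\beta(\xi+i\psi))$, and
\[
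\Phi(z)=\frac{2\sinh^2(\beta(\xi+i\psi))}{1-c^2}.
\]
It follows that
\[
\re\Phi=\frac{\cosh(2\beta\xi)\cos(2\beta\psi)-1}{1-c^2},\qquad
|\Phi|=\frac{\cosh(2\beta\xi)-\cos(2\beta\psi)}{1-c^2}.
\]
Substituting these expressions gives the factorization
\begin{equation}
\label{eq:factor}
m(z)=\frac{\cosh(2\beta\xi)+c}{1+c}\cdot\frac{\cos(2\beta\psi)-c}{1-c}.
\end{equation}

The first factor is nonincreasing in $c$, so it is at least its value $\cosh^2(\beta\xi)$ at $c=1$. For the second, note that $\sin(\beta\psi)/\sin(\psi/2)$ is nondecreasing on $(0,\pi/2]$, because $\beta<1/2$ and $x\cot x$ is decreasing. Its square at $\psi=\pi/2$ is $1-c$. Hence $1-\cos(2\beta\psi)\le(1-c)(1-\cos\psi)$, which says that the second factor in \eqref{eq:factor} is at least $\cos\psi$.

The ratio $\cosh^2(\beta\xi)/\cosh\xi$ is nonincreasing in $|\xi|$, since $2\beta\tanh(\beta\xi)\le\tanh\xi$ for $\xi\ge0$. Therefore
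\[
\frac{m(z)}{\cosh\xi\cos\psi}\ge\frac{\cosh^2(\beta\xi_0)}{\cosh\xi_0}\ge\frac{e^{2\beta\xi_0}}{4n}\ge\frac{n^{2\beta-1}}{4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
For $n=1$ we have $u_1=0$ and \eqref{eq:energy} is immediate, so assume $n\ge2$. Fix the sequence produced by a run, and set $\nabla_t=0$ for $t\notin\{1,\ldots,n\}$. For every integer $s$ define
\[
q_s=\sum_{t\le s}\kappa_{s-t}\rho^{s-t}\nabla_t,\qquad
b_s=\sum_{t>s}\kappa_{t-1-s}\rho^{t-s}\nabla_t .
\]
Both sequences are square-summable because $\rho<1$. Also $q_s=0$ for $s\le0$, and $b_s=0$ for $s\ge n$. Exchanging the order of summation and using the assumption on $p_s$ gives
\begin{equation}
\label{eq:adjoint}
-\frac1\eta\sum_{t=1}^n\ip{\nabla_t}{u_t}=\sum_{s=1}^{n-1}\ip{b_s}{p_s}
\ge\sum_{s\in\mathbb{Z}}\ip{b_s}{q_s}-\cos(\pi\beta)\sum_{s\in\mathbb{Z}}\norm{b_s}\norm{q_s}.
\end{equation}

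Let $\widehat\nabla(\omega)=\sum_t\nabla_te^{it\omega}$, with values in the complexification of $\F$, and put $z=\rho e^{i\omega}$. The transforms of $q$ and $b$ are $K(z)\widehat\nabla$ and $\overline{zK(z)}\,\widehat\nabla$. Parseval's identity and the Cauchy--Schwarz inequality give
\[
\sum_s\ip{b_s}{q_s}=\int\re\Phi(z)\,\norm{\widehat\nabla}^2,
\]
\[
\sum_s\norm{b_s}\norm{q_s}\le\rho\int|K(z)|^2\norm{\widehat\nabla}^2=\int|\Phi(z)|\,\norm{\widehat\nabla}^2 .
\]
Add $\sum_t\norm{\nabla_t}^2=\int\norm{\widehat\nabla}^2$ to \eqref{eq:adjoint}. Since $\re\frac{1+z}{1-z}=\sum_{j\in\mathbb{Z}}\rho^{|j|}e^{ij\omega}$, Lemma~\ref{lem:margin} yields
\[
\sum_t\norm{\nabla_t}^2-\frac1\eta\sum_t\ip{\nabla_t}{u_t}\ge\int m(z)\norm{\widehat\nabla}^2
\ge\frac{n^{2\beta-1}}{4}\sum_{s,t}\rho^{|s-t|}\ip{\nabla_s}{\nabla_t}.
\]
We have $(1-\rho)/(1+\rho)=1/n$, so by Lemma~\ref{lem:poisson} the last sum is at least $\frac12\norm{\sum_t\nabla_t}^2$. This proves \eqref{eq:energy}.

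For \eqref{eq:regret}, let $X=\norm{\sum_t\nabla_t}$. Then $-\sum_t\ip{\nabla_t}{f}\le\norm{f}X$, and
\[
\norm{f}X-\frac{\eta\,n^{2\beta-1}}{8}X^2\le\frac{2\,n^{1-2\beta}\norm{f}^2}{\eta}.\qedhere
\]
\end{proof}

\section{Convergence Results}
\label{app:upper}

By \eqref{eq:contract}, Theorem~\ref{thm:regret} applies to Algorithm~\ref{alg:split} with any weak learner of edge $\gamma$.

\begin{proof}[Proof of Theorem~\ref{thm:smooth-upper}]
Write $\sigma=\sin\pi\beta$, so that $\sigma\ge\gamma$, and let $g_t=\nabla\R[f_t]$. Smoothness gives
\[
\R[f']\le\R[f]+\ip{\nabla\R[f]}{f'-f}+\frac{M}{1+\nu}\norm{f'-f}^{1+\nu}.
\]
As in \citet{nesterov15}, the weighted arithmetic--geometric mean inequality bounds the last term by $\frac L2(\norm{f'-f}^2+r^2)$. With $p=\Proj_k(g_t)$, it follows from \eqref{eq:contract} that
\begin{equation}
\label{eq:descent}
\R[\bar f_t]-\R[f_t]\le\frac{\norm{g_t-p}^2-\norm{g_t}^2}{2L}+\frac{Lr^2}{2}
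\le-\frac{\sigma^2}{2L}\norm{g_t}^2+\frac{Lr^2}{2}.
\end{equation}

Let $A_t=t(t+1)/2$. The definition of $f_t$ says that $t(f_t-u_t)=A_{t-1}(\bar f_{t-1}-f_t)$. Using convexity twice,
\begin{align*}
t(\R[f_t]-\R[f^*])&\le\ip{\nabla_t}{u_t-f^*}+A_{t-1}\ip{g_t}{\bar f_{t-1}-f_t}\\
&\le\ip{\nabla_t}{u_t-f^*}+A_{t-1}(\R[\bar f_{t-1}]-\R[f_t]).
\end{align*}
Put $E_t=A_t(\R[\bar f_t]-\R[f^*])$. Adding $A_t$ times \eqref{eq:descent} gives
\[
E_t\le E_{t-1}+\ip{\nabla_t}{u_t-f^*}-\frac{A_t\sigma^2}{2L}\norm{g_t}^2+\frac{A_tLr^2}{2}.
\]

Sum over $t$ and apply \eqref{eq:regret}. The gradient terms can be dropped, because $t^2\le2A_t$ implies $\eta\norm{\nabla_t}^2\le A_t\sigma^2\norm{g_t}^2/(2L)$. Dividing by $A_n\ge n^2/2$ leaves
\[
\R[\bar f_n]-\R[f^*]\le\frac{16LD^2n^{-1-2\beta}}{\sigma^2}+\frac{nLr^2}{2}
=\frac{33}{2}\,nLr^2=\frac{33}{2}\,M\Big(\frac D\sigma\Big)^{1+\nu}n^{-\nu-(1+\nu)\beta}.
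\]
The theorem follows from $n\ge T/2$ and $\nu+(1+\nu)\beta\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general-upper}]
By convexity and \eqref{eq:regret}, the error of the average predictor is at most
\[
\frac1n\sum_{t=1}^n\ip{\nabla_t}{u_t-f^*}\le\eta G^2+\frac{2D^2n^{-2\beta}}{\eta}=2\sqrt2\,GD\,n^{-\beta}.
\]
The predictors $u_1,\ldots,u_n$ use only $p_1,\ldots,p_{n-1}$, so $T=n-1$ rounds suffice. The subgradient $\nabla_n$ is needed only in the analysis.
\end{proof}

\section{Lower Bounds}
\label{app:lower}

We construct the slopes, then the weak learner, and finally the objective. Given vectors $v_1,\ldots,v_n$, write
\[
V_t=\spn(v_1,\ldots,v_t),\qquad W_t=\spn(v_{t+1},\ldots,v_n).
\]
We will use the elementary implication, valid for $0\le s<1$,
\begin{equation}
\label{eq:angle}
|\ip{a}{b}|\le s\norm a\norm b\quad\Longrightarrow\quad\norm{a+b}^2\ge(1-s^2)\norm a^2 .
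\end{equation}

\subsection{The slopes}

The following vectors form Babenko's weighted trigonometric system. Part (i) uses the argument of \citet{helson60}. Part (ii) uses a mixture representation of the kind introduced by \citet{granger80}.

\begin{lemma}
\label{lem:basis}
For $0<\beta<1/2$ and $n\ge1$, there are linearly independent unit vectors $v_1,\ldots,v_n\in\mathbb{R}^n$ such that:
\begin{enumerate}
\item[(i)] $|\ip{a}{b}|\le\cos(\pi\beta)\norm a\norm b$ for all $t$, all $a\in V_t$ and all $b\in W_t$;
\item[(ii)] every convex combination of the $v_j$ has norm at least $n^{-\beta}/\sqrt2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $d=1/2-\beta$. Let $\varpi(\omega)=Z^{-1}|1-e^{i\omega}|^{-2d}$, where $Z$ is chosen so that $\int\varpi=1$. This weight is even, positive and integrable. So there are linearly independent unit vectors in $\mathbb{R}^n$ with $\ip{v_s}{v_t}=\int e^{i(t-s)\omega}\varpi$.

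(i) Let $a=\sum_{j\le t}a_jv_j$ and $b=\sum_{j>t}b_jv_j$. Put $\hat a=\sum_{j\le t}a_je^{ij\omega}$ and $\hat b=\sum_{j>t}b_je^{ij\omega}$. The function $F(z)=Z^{-1}(1-z)^{-2d}$ belongs to the Hardy space $H^1$, since $2d<1$. On the unit circle, $|F|=\varpi$ and $|\arg F|\le\pi d$. Hence
\[
|\varpi-\cos(\pi d)F|^2\le\varpi^2\big(1-\cos^2\pi d\big)=\varpi^2\cos^2\pi\beta .
\]
The polynomial $\overline{\hat a}\,\hat b$ has only positive frequencies, so $\int\overline{\hat a}\,\hat b\,F=0$. Therefore
\[
|\ip ab|=\Big|\int\overline{\hat a}\,\hat b\,\big(\varpi-\cos(\pi d)F\big)\Big|
\le\cos(\pi\beta)\int|\hat a||\hat b|\,\varpi\le\cos(\pi\beta)\norm a\norm b .
\]

(ii) The Fourier coefficients of $\varpi$ are the autocorrelations of fractionally differenced noise. By \citet[Theorem~1]{hosking81},
\[
\ip{v_s}{v_t}=\prod_{j=1}^{|s-t|}\frac{j-1+d}{j-d}.
\]
This product equals $\mathbb{E}(1-X)^{|s-t|}$, where $X$ has the Beta$(2\beta,d)$ distribution. Let $\lambda_1,\ldots,\lambda_n$ sum to one. Applying Lemma~\ref{lem:poisson} to these scalars with $\rho=1-X$ gives
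\[
\Big\lVert\sum_j\lambda_jv_j\Big\rVert^2\ge\mathbb{E}\frac1{1+(n-1)X}
\ge\frac1{B(2\beta,d)}\int_0^1\frac{x^{2\beta-1}(1-x)^{2d-1}}{1+(n-1)x}\,dx .
\]
Here $B$ is the beta function, and we used $(1-x)^{d-1}\ge(1-x)^{2d-1}$. Since $2d=1-2\beta$, the substitution $x=y/(1+y)$ turns the integral into
\[
\int_0^\infty\frac{y^{2\beta-1}}{1+ny}\,dy=n^{-2\beta}B(2\beta,2d).
\]
Finally, $yB(2\beta,y)=\Gamma(2\beta)\Gamma(y+1)/\Gamma(y+2\beta)$ increases with $y$, because $\ln\Gamma$ is convex and $2\beta<1$. Thus $B(2\beta,2d)\ge B(2\beta,d)/2$, and the squared norm is at least $n^{-2\beta}/2$.
\end{proof}

\subsection{The weak learner}

From now on $n=T+1$ and $\beta$ is given by \eqref{eq:beta}, so that $\cos\pi\beta=\alpha^k$. We place the vectors of Lemma~\ref{lem:basis} in $\F=\mathbb{R}^{n+k}$.

\begin{lemma}
\label{lem:learner}
There is a weak learner with edge $\gamma$ such that, in every round $t\le T$ of a depth-$k$ algorithm in which $\Gs_t\subseteq V_t$, all $k$ hypotheses are orthogonal to $W_t$. For $k=1$ it can be exact projection onto a fixed compact set, with a fixed rule for ties.
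\end{lemma}

\begin{proof}
Write $P_U$ for orthogonal projection onto a subspace $U$. In round $t$, let $U_0=V_t$ and $U_j=U_{j-1}+\spn(h_j)$, where $h_j$ is the $j$-th answer of the round. We maintain
\begin{equation}
\label{eq:invariant}
\norm{P_{U_j}b}\le\alpha^{k-j}\norm b\qquad\text{for all }b\in W_t .
\end{equation}
For $j=0$ this is Lemma~\ref{lem:basis}(i).

Consider call $j\le k$, with target $q\in U_{j-1}$. We may assume $\norm q=1$, treating a zero target as $v_1$. By \eqref{eq:invariant} for $j-1$ and \eqref{eq:angle} with $s=\alpha$, we have $\norm{a+b}\ge\gamma\norm a$ for all $a\in U_{j-1}$ and $b\in W_t$. So
\[
a+b\longmapsto\gamma\ip qa
\]
is a well-defined linear functional of norm at most one on $U_{j-1}+W_t$. Let $h'$ be the vector of this subspace that represents it. The subspace has dimension at most $n+k-1$, so some unit vector $e$ is orthogonal to it. The learner returns
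\[
h_j=h'+\sqrt{1-\norm{h'}^2}\;e .
\]
This is a unit vector orthogonal to $W_t$, and $P_{U_{j-1}}h_j=\gamma q$. In particular $\ip q{h_j}=\gamma$.

The new direction in $U_j$ is the unit vector $(h_j-\gamma q)/\alpha$. For $b\in W_t$ we obtain
\[
\norm{P_{U_j}b}^2=\norm{P_{U_{j-1}}b}^2+\frac{\gamma^2}{\alpha^2}\ip bq^2\le\frac{\norm{P_{U_{j-1}}b}^2}{\alpha^2},
\]
which is \eqref{eq:invariant} for $j$. If a target ever lies outside $U_{j-1}$, the learner answers it and the remaining targets of that round with their own directions. It thus has edge $\gamma$ on all inputs.

Now let $k=1$, and write $\F=V_n\oplus\mathbb{R}e$ with $e$ a unit vector orthogonal to $V_n$. Let $\Pi_s:V_n\to V_n$ be the projection onto $V_s$ along $W_s$. By Lemma~\ref{lem:basis}(i) and \eqref{eq:angle}, $\norm{\Pi_s}\le1/\gamma$. Define $\Hs=\bigcup_{s=1}^n\Hs_s$, where
\[
\Hs_s=\Big\{\gamma\Pi_s^*a\pm\sqrt{1-\gamma^2\norm{\Pi_s^*a}^2}\;e\;:\;a\in V_n,\ \norm a\le1\Big\}.
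\]
This is a compact set of unit vectors, and $\Hs_s$ is orthogonal to $W_s$.

Since $\Pi_n$ is the identity, $\Hs_n$ consists of all unit vectors whose angle to $V_n$ is at least $\arccos\gamma$. Any other unit vector can be rotated into $\Hs_n$, towards $e$ or $-e$, through an angle of at most $\arccos\gamma$. So $\Hs$ has edge $\gamma$ on all of $\F$.

For $q\in V_t$, the maximum of $\ip qh$ over $\Hs_s$ is $\gamma\norm{\Pi_sq}$. This value is the same for all $s\ge t$. Exact projection with ties resolved in favor of the smallest $s$ therefore returns an element of some $\Hs_s$ with $s\le t$. That element is orthogonal to $W_s\supseteq W_t$.
\end{proof}

\subsection{The objective}

\begin{proof}[Proof of Theorems~\ref{thm:smooth-lower} and~\ref{thm:general-lower}]
Let $\Delta=n^{-\beta}/\sqrt2$ and $\tau=\Delta/(4n)$. Define the convex $1$-Lipschitz functional
\[
\R_0[f]=\max\Big\{-\Delta,\ \max_{1\le j\le n}\big(\ip{v_j}{f}-(j-1)\tau\big)\Big\}.
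\]
Let $\bar v$ be the point of least norm in the convex hull of the $v_j$, and put $f^*=-\bar v/\norm{\bar v}$. Then $\ip{v_j}{f^*}\le-\norm{\bar v}\le-\Delta$ for all $j$, by Lemma~\ref{lem:basis}(ii). So $f^*$ is a minimizer of norm one, with value $-\Delta$.

For the smooth case let $\zeta=\tau/4$ and take the Moreau envelope
\[
\R_1[f]=\min_{f'}\Big\{\R_0[f']+\frac{\norm{f-f'}^2}{2\zeta}\Big\}.
\]
We use its standard properties. It is convex and has the same minimum and minimizers as $\R_0$, and $\R_1\ge\R_0-\zeta/2$. Its gradient is $(1/\zeta)$-Lipschitz. Moreover $\nabla\R_1[f]$ is a subgradient of $\R_0$ at a point within distance $\zeta$ of $f$.

Run any algorithm of depth $k$ on $\R_0$ or $\R_1$, with the weak learner of Lemma~\ref{lem:learner}. We show by induction that $\Gs_t\subseteq V_t$ and that $\Ss_t$ is orthogonal to $W_t$. For $t=0$, with $\Gs_0=\{0\}$, there is nothing to prove.

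Suppose the claim holds for $t-1$, and let $f\in\Ss_{t-1}$. Then $\ip{v_j}f=0$ for all $j\ge t$. At $f$, the $t$-th affine function therefore exceeds every later one by at least $\tau$. The slopes are unit vectors, so no later function attains the maximum at a distance less than $\tau/2$ from $f$. Every subgradient of $\R_0$ at such a point lies in the convex hull of $0,v_1,\ldots,v_t$. Since $\zeta<\tau/2$, this gives $\Gs_t\subseteq V_t$ for both objectives. By Lemma~\ref{lem:learner} the new hypotheses are orthogonal to $W_t$. The earlier ones are too, because $W_t\subseteq W_{t-1}$. This completes the induction.

The output $f\in\Ss_T$ is thus orthogonal to $v_n$, so $\R_0[f]\ge-(n-1)\tau$. For either objective its error is at least
\[
\Delta-(n-1)\tau-\zeta/2\ge\Delta-n\tau=\tfrac34\Delta .
\]
Rescaling the argument or the value of the objective does not affect the induction. The functional $GD\,\R_0[f/D]$ is $G$-Lipschitz and has a minimizer of norm $D$. Its error is at least $\frac34GD\Delta\ge\frac12GD\,n^{-\beta}$, which proves Theorem~\ref{thm:general-lower}.

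For Theorem~\ref{thm:smooth-lower}, note that
\[
\norm{\nabla\R_1[f]-\nabla\R_1[f']}\le\min\Big\{2,\frac{\norm{f-f'}}{\zeta}\Big\}\le2(2\zeta)^{-\nu}\norm{f-f'}^\nu .
\]
Hence $\frac12MD^{1+\nu}(2\zeta)^\nu\,\R_1[f/D]$ is $(M,\nu)$-smooth and has a minimizer of norm $D$. Since $2\zeta=\Delta/(8n)$, its error is at least
\[
\frac38\,MD^{1+\nu}\,\frac{\Delta^{1+\nu}}{(8n)^\nu}\ge\frac3{128}\,MD^{1+\nu}\,n^{-\nu-(1+\nu)\beta}.
\]
As $3/128>1/50$, the theorem follows.
\end{proof}

\end{document}
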